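# Flow-Matching Transformers Attain Minimax Wasserstein Rates on Nonlinear Manifolds with Vanishing Densities

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately flow matching can learn data of the form $G(H)$. Here $H\in\mathbb R^d$ has a sub-Gaussian $\beta$-Hölder density that may vanish, and $G$ is an unknown smooth decoder. One size-penalized flow-matching transformer, sampled with its ODE, attains the rate $n^{-\frac{p+\beta}{p(\beta+d)}}\vee n^{-\frac1{2p}}$ in $W_p$ for every $p\ge2$, up to logarithms. No estimator has a better exponent. We assume no density lower bound, reach, injectivity or velocity regularity. For linear decoders the procedure has no tuning parameter and the bound is free of the ambient dimension.

## 1. Introduction

This paper asks how many samples flow matching needs to recover a distribution with low-dimensional structure. Flow matching (Lipman et al., 2023) fits a velocity field by regression and generates samples by solving an ODE. Pi et al. (2026) analyze transformer velocity fields for data on a $d$-dimensional linear subspace with a sub-Gaussian Hölder latent density. Their main result (Theorem 4.3) is
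$$\mathbb E\,W_2(\widehat P_T,P_T)=\widetilde O\big(n^{-1/(32k+30)}\big),$$
where $k\ge1$ is the patch size and $P_T$ is the noisy data law at a fixed time $T<1$. This bound does not reach the data law itself. Its exponent is at most $1/62$, and the decoder must be linear.

The sharp $W_2$ analyses of flow matching that exploit smoothness assume a lower bound on the density. This assumption affects the answer: where a density vanishes, mass may have to cross empty regions, and the minimax rate changes (Niles-Weed & Berthet, 2022). Gao & Jiao (2026) leave open how flow matching rates depend on the zero set of the density.

We find the optimal rate under the data assumptions of Pi et al., and we extend it to nonlinear decoders and all $p\ge2$.

**Contributions.** We make three contributions.

- **Calibration from Loss Minimization.** No small network can distinguish the law generated by a size-penalized flow-matching transformer from the data beyond sampling error (Theorem 3.2).
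- **Minimax Rates on Nonlinear Manifolds.** We prove the rate stated in the abstract (Theorem 4.3) and a matching lower bound (Theorem 4.4). The ambient dimension $D$ enters only through a factor $D^{1/2+1/p}$.
- **Adaptive Rates on Linear Subspaces.** In the setting of Pi et al., the estimator needs neither $\beta$ nor $d$. At a fixed time, it improves the $W_2$ exponent from $1/(32k+30)$ to $1/4$ (Corollary 4.1).

**Organization.** Section 2 defines the model and the estimator. Section 3 gives the loss identity and calibration. Section 4 states the rates, and Section 5 discusses limitations. Proofs are in the supplementary material.

### 1.1. Related Work

**Statistical Theory for Flow Matching.** Fukumizu et al. (2025) and Gao & Jiao (2026) prove nearly minimax $W_2$ rates for densities bounded below on a cube. González-Sanz et al. (2026) assume a bounded, positive density ratio to a Gaussian. Kunkel & Trabs (2025) allow vanishing densities, in $W_1$ and for $\beta\le1$. The closest $W_p$ guarantee without a density lower bound is due to Chakraborty et al. (2026). For compactly supported data and an SDE sampler, they obtain $n^{-1/d'}+n^{-1/(2p)}$ for every $d'$ above the Wasserstein dimension. Our exponent is strictly better whenever $d>2p$, for every $\beta>0$.

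**Generative Modeling on Low-Dimensional Manifolds.** The linear model goes back to Chen et al. (2023). On smooth manifolds, Tang & Yang (2024) and Fu et al. (2026) prove $W_1$ rates for diffusion models, and Kumar et al. (2026) prove $W_2$ rates for flow matching. All three assume positive reach and a density lower bound. Stéphanovitch et al. (2024) treat smooth generators under adversarial losses, including $W_1$.

**Minimax Wasserstein Estimation.** For densities on a cube that may vanish, Niles-Weed & Berthet (2022) prove a lower bound with our exponents. They match it with a histogram when $\beta<1$. Our lower bound adapts their idea.

**Our Contribution.** We reach these exponents by flow matching, for every $\beta$ and on unknown, possibly singular manifolds. Several ingredients are borrowed:

- The loss identity is the mismatched estimation formula of Verdú (2010), with the likelihood weighting of Song et al. (2021).
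- The Hellinger bound follows Barron & Cover (1991), and the data perturbation follows Chae et al. (2023).
- Błasiok et al. (2024) showed that loss minimization over large networks yields multicalibration. Theorem 3.2 is a generative version of their argument.
- Multiscale Wasserstein bounds for diffusion models appear in Oko et al. (2023).

The new step is a multiscale approximation of $W_p$ potentials by attention, which remains accurate near zeros of the density.

## 2. Background

### 2.1. Flow Matching Framework

We use the affine path $\mu_tX_1+\sigma_tZ$ with $Z\sim N(0,I_D)$. The schedules are continuous on $[0,1]$ and $C^1$ on $(0,1)$, with $\mu_0=\sigma_1=0$, $\mu_1=\sigma_0=1$ and $\dot\mu_t>0>\dot\sigma_t$. Put
$$\kappa_t=\dot\sigma_t/\sigma_t,\qquad \lambda_t=\dot\mu_t-\mu_t\kappa_t,\qquad \omega_t=\mu_t/(\sigma_t^2\lambda_t).$$
For the linear path, $\omega_t=t/(1-t)$. Given points $x_1',\dots,x_n'$, the weighted conditional flow matching loss is
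$$\widehat{\mathcal L}(v)=\frac1n\sum_{i=1}^n\int_0^T\omega_t\,\mathbb E_Z\big|v(\mu_tx_i'+\sigma_tZ,t)-(\dot\mu_tx_i'+\dot\sigma_tZ)\big|^2dt. \tag{1}$$

### 2.2. Manifold Assumption

We observe i.i.d. samples $x_1,\dots,x_n$ from the law $P$ of $G(H)\in\mathbb R^D$.

**Assumption 2.1 (Hölder Latent Density).** *The density $f$ of $H\in\mathbb R^d$ lies in the Hölder ball $\mathcal H^\beta(\mathbb R^d,B)$, where $\beta>0$, and $f(u)\le C_1e^{-C_2|u|^2/2}$.*

This is Assumption 4.1 of Pi et al. From Hölder smoothness we use only the Taylor remainder bound $C|u'-u|^\beta$.

**Assumption 2.2 (Smooth Decoder).** *The map $G:\mathbb R^d\to\mathbb R^D$ is $B$-Lipschitz and $|G(0)|\le B$. For some $\alpha\ge\beta+1$ and every $u$, there is a polynomial map $G_u$ of degree at most $\alpha$ with $|G(u')-G_u(u')|\le B|u'-u|^\alpha$ for all $u'$.*

Linear decoders satisfy this for every $\alpha$. Hölder densities on compact $C^\alpha$ manifolds are also covered: use a partition of unity and place the charts on disjoint latent balls. The image of $G$ may intersect itself or be singular.

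### 2.3. Transformer Networks

Let $\ell=\lceil\log_2n\rceil$, and let $R$ be the power of two in $[\ell,2\ell)$. Set
$$\eta=2^{-\ell^2},\qquad \tau=2^{-\ell^{3/2}},\qquad \Gamma=\eta\mathbb Z\cap[-R,R),\qquad \mathcal K=[-R,R]^D.$$

**Definition 2.1 (Network).** The tokens are the fixed positions $b=(u,y)\in\Gamma^d\times\Gamma^D$, with initial features $z(b)=(1,u,y)$. A network $\theta$ is a finite sequence of units. Each unit appends one feature to $z(b)$ and has one of two types:

- a gated feed-forward unit (Shazeer, 2020), $\operatorname{ReLU}(a^\top z(b))\cdot a'^\top z(b)$;
- a self-attention unit, $\sum_{b'}\operatorname{softmax}_{b'}[z(b)^\top Mz(b')]\,a^\top z(b')$.

All weights lie in $\eta\mathbb Z\cap[-1/\eta,1/\eta]$. The output $g_\theta(b)$ is the last feature. The size $|\theta|$ is the number of units plus the number of nonzero weights.

The velocity is one cross-attention head, with $(x,t)$ as the query:
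$$v_\theta(x,t)=\kappa_tx+\lambda_t\sum_b\operatorname{softmax}_b\Big[g_\theta(b)+\frac{\mu_t}{\sigma_t^2}\langle x,y\rangle-\frac{\mu_t^2}{2\sigma_t^2}|y|^2\Big]\,y. \tag{2}$$
Let $w_\theta=\operatorname{softmax}(g_\theta)$, and let $Q_\theta$ be the law of $y$ under $w_\theta$.

**Estimator.** Fix $\rho\in(0,1]$, and define $T$ by $\sigma_T/\mu_T=\tau$. Perturb each sample once, $x_i'=x_i+\rho Z_i$, with independent standard Gaussian $Z_i$. Choose
$$\widehat\theta\in\arg\min_\theta\ \widehat{\mathcal L}(v_\theta)+\ell^3|\theta|/n. \tag{3}$$
A minimizer exists because the loss is nonnegative and each size admits finitely many networks. Solve $\dot\xi_t=v_{\widehat\theta}(\xi_t,t)$ from $\xi_0\sim N(0,I_D)$, and let $\widehat P$ be the law of $\xi_T/\mu_T$.

**Notation.** Constants $C,c$ depend on $d,\beta,\alpha,B,C_1,C_2,p$, but never on $n,D,\rho$. We write $a\lesssim b$ for $a\le C\ell^Cb$. A quantity is *negligible* if it is $O(n^{-k})$ for every $k$. Auxiliary results assume that $n$ is large and $D\le n$. The letter $s$ denotes a power of two unless stated otherwise.

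Let $\Pi$ be the projection onto $\mathcal K$. Let $[\cdot]$ clip to the box and then round coordinates down to $\Gamma$. With $N_r=N(0,r^2I)$, define
$$\tilde\rho^2=\rho^2+\tau^2,\qquad \widetilde P=P*N_{\tilde\rho},\qquad P^\circ=\Pi_\#\widetilde P,\qquad Q^\circ=\Pi_\#\widehat P.$$
The squared Hellinger distance is $\mathrm{Hel}^2=\int(\sqrt{dP}-\sqrt{dQ})^2$.

## 3. Loss Identity and Calibration

The field (2) is the exact marginal velocity of $Q_\theta$. Its flow therefore has a closed-form law, and no ODE stability estimate is needed.

**Theorem 3.1 (Flow and Loss).** *For every $\theta$ and $t\le T$, the flow of $v_\theta$ has the law of $\mu_tY+\sigma_tZ$ at time $t$, where $Y\sim Q_\theta$. In particular, $\widehat P=Q_{\widehat\theta}*N_\tau$. Moreover, $\widehat{\mathcal L}(v_\theta)=L(\theta)-D/2$, where*
$$L(\theta)=-\frac1n\sum_i\mathbb E_Z\log\sum_bw_\theta(b)\,e^{-|x_i'+\tau Z-y|^2/(2\tau^2)}.$$

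*Proof.* See Section A. □

Call $\psi:\mathcal K\to[-1,1]$ a *probe of size $S$* if it is $\tau^{-1/2}$-Lipschitz and some network of size $S$ outputs $\psi(y)$ at every token $(u,y)$.

**Theorem 3.2 (Calibration).** *There is an event $\Omega$, whose complement has negligible probability, on which every probe of size $S\le n^3$ satisfies*
$$|(Q^\circ-P^\circ)\psi|\lesssim\sqrt{S/n}\,\big(\|\psi\|_{L^2(P^\circ)}+\|\psi\|_{L^2(Q^\circ)}\big)+S/n.$$

*Proof Sketch.* Adding a multiple of $\psi$ to the logits raises the penalty by about $S/n$. If $\psi$ separated the model from the data, this change would lower the loss by more. The full proof is in Section C. □

**Remark 3.1.** The bound depends on the size of the probe, not on the size of the fitted network. One model is thus calibrated at all scales.

## 4. Main Theoretical Results

Define
$$h=n^{-1/(\beta+d)},\qquad r_{n,p}=\max\{h^{1+\beta/p},\,n^{-1/(2p)}\}.$$
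Throughout this section $p\ge2$, Assumptions 2.1 and 2.2 hold, and
$$\max\{n^{-1/4},\,h^{\alpha-\beta/2}\}\le\rho\le1. \tag{4}$$
The choice $\rho=r_{n,2}$ always satisfies (4).

**Proof Strategy.** We test $Q^\circ-P^\circ$ against a transport potential.

1. **Estimation (Theorem 4.1).** A Hellinger bound controls scales below $h$.
2. **Approximation (Theorem 4.2).** At each scale $s\ge h$, a network of size about $s^{-d}$ approximates the potential.
3. **Distribution Estimation (Theorem 4.3).** Calibration controls the differences between consecutive scales.

### 4.1. Hellinger Estimation

**Theorem 4.1 (Hellinger Rate).** $\mathbb E[\mathrm{Hel}^2(P^\circ,Q^\circ)\mathbf 1_\Omega]\lesssim Dh^\beta$.

*Proof.* See Section D. □

### 4.2. Approximation of Transport Potentials

Write $W=W_p(P^\circ,Q^\circ)$.

**Lemma 4.1 (Regular Potential).** *There are $\phi:\mathbb R^D\to\mathbb R$ with $\phi(0)=0$ and a 1-Lipschitz $\delta:\mathbb R^D\to[0,\infty)$, at most $4R\sqrt D$ on $\mathcal K$, such that*
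$$(Q^\circ-P^\circ)\phi\ge W^p,\qquad P^\circ\delta^p\le W^p,\qquad Q^\circ\delta^p\le2^pW^p,$$
$$|\phi(x)-\phi(x')|\le C|x-x'|\,(\delta(x)+|x-x'|)^{p-1}\quad\text{for all }x,x'. \tag{5}$$

Let $\Delta(x)$ be the distance from $x$ to $G([-R,R]^d)$. Let $\Lambda_0$ be the power of two in $[8\ell\sqrt D,16\ell\sqrt D)$. Put
$$\bar s=\Lambda_0s,\qquad \overline W=W+\sqrt D\rho,\qquad \mathcal E_s=\bar s^{p/2}\,\overline W^{p/2}+\bar s^ps^{\beta/2}.$$

**Theorem 4.2 (Potential Approximation).** *For each $s\in[h\vee\rho,1]$ there is an $n^C$-Lipschitz function $\phi_s$ on $\mathcal K$ with $|\phi_s|\lesssim D^{p/2}$, computed on the grid by a network of size $\lesssim Ds^{-d}$, such that*
$$|\phi_s-\phi|\lesssim(\Delta+\bar s)(\delta+\Delta+\bar s)^{p-1}\quad\text{on }\mathcal K, \tag{6}$$
$$\big\|\min\{|\phi_s-\phi|,\bar s^p\}\big\|_{L^2(P^\circ)}\lesssim\mathcal E_s. \tag{7}$$

*Proof.* See Section E, which also proves Lemma 4.1. □

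### 4.3. Distribution Estimation

**Theorem 4.3 (Main Theorem).** *Under Assumptions 2.1 and 2.2 and condition (4), for all $n\ge2$, $D\ge1$ and $p\ge2$,*
$$\big(\mathbb E\,W_p^p(\widehat P,P)\big)^{1/p}\le C(\log n)^C\,D^{1/2+1/p}\,(r_{n,p}+\rho).$$
*With $\rho=r_{n,2}$, a single estimator attains the rate $r_{n,p}$ for every $p\ge2$. In particular, its $W_2$ error is $\widetilde O\big(n^{-\frac{\beta+2}{2\beta+2d}}\vee n^{-1/4}\big)$.*

*Proof.* See Section F. □

**Subspace Recovery.** Suppose $G(u)=Uu$, where $U$ has orthonormal columns, and $n\ge d$. Let $\widehat U$ be an orthonormal basis of the span of the data, chosen as a fixed function of that span. Run (3) on $\widehat U^\top x_i$ with $\rho=n^{-1/4}$. Following the decomposition of Pi et al., use the ambient field
$$\widehat Uv_{\widehat\theta}(\widehat U^\top x,t)+\kappa_t(I-\widehat U\widehat U^\top)x.$$
Let $\widehat P_t$ be the law of its flow and $P_t$ the true path. Project the final sample onto the span.

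**Corollary 4.1 (Linear Subspaces).** *This procedure uses no knowledge of $\beta,d,B,C_1,C_2$ or $p$. With constants independent of $D$:*

1. *$(\mathbb EW_p^p(\widehat P,P))^{1/p}\lesssim r_{n,p}$ for every $p\ge2$.*
2. *For each fixed $t\in(0,1)$ and large $n$, $\mathbb EW_2(\widehat P_t,P_t)\lesssim n^{-1/4}$. Here the constant also depends on $\sigma_t/\mu_t$.*

*Proof.* See Section F. □

### 4.4. Minimax Lower Bound

**Theorem 4.4 (Optimality).** *Let $G(u)=Uu$ be known, and let $B,C_1$ be large enough in terms of $d,\beta,C_2$. For large $n$, every estimator $\check P$ satisfies $\sup_f\mathbb EW_p(\check P,P)\ge c\,r_{n,p}$, where $f$ ranges over Assumption 2.1.*

*Proof.* See Section G. □

## 5. Conclusion and Discussion

Size-penalized flow matching attains the minimax exponent in every $W_p$, $p\ge2$, for Hölder latent densities under smooth decoders. Zeros of the density and singularities of the decoder need no special treatment by the algorithm.

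**Limitations.** The result is statistical. It assumes global minimization and exact ODE integration. The $\exp(O((d+D)\log^2n))$ tokens carry no parameters, but evaluating attention over them is impractical.

Our estimator differs from that of Pi et al. in its architecture, time weight, penalty and data perturbation. We make no claim about their estimator. For decoders of limited smoothness, $\rho$ depends on $\beta$. We do not obtain sharp rates for $p<2$, or the faster rates available when the density is bounded below.

## Impact Statement

This is a mathematical study, and we foresee no direct societal risk.

# Supplementary Material

## A. Proof of Theorem 3.1

By Bayes' rule, the sum in (2) is $m(x,t)=\mathbb E[Y\mid\mu_tY+\sigma_tZ=x]$. Also,
$$\dot\mu_ty+\dot\sigma_tZ=\kappa_t(\mu_ty+\sigma_tZ)+\lambda_ty. \tag{8}$$
Hence $v_\theta$ is the marginal velocity of the path $\mu_tY+\sigma_tZ$, whose laws solve the continuity equation for $v_\theta$.

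On $[0,T]$, $m$ is bounded and uniformly Lipschitz in $x$, and $\kappa_t,\lambda_t$ are integrable. The continuity equation then has a unique solution, given by the flow (Ambrosio et al., 2008, Proposition 8.1.8). This proves the first claim.

Now fix $x$, put $\gamma=\mu_t^2/\sigma_t^2$, and define
$$F(\gamma)=-\mathbb E_Z\log\int e^{-\gamma|y-x|^2/2+\sqrt\gamma\langle Z,y-x\rangle}\,Q_\theta(dy).$$
Let $\mathrm E_\gamma$ be the average under the normalized integrand, so that $\mathrm E_\gamma y=m(\mu_tx+\sigma_tZ,t)$. Gaussian integration by parts gives
$$\mathbb E\langle Z,\mathrm E_\gamma y-x\rangle=\sqrt\gamma\,\mathbb E\big[\mathrm E_\gamma|y-x|^2-|\mathrm E_\gamma y-x|^2\big].$$
Therefore $F'(\gamma)=\frac12\mathbb E|\mathrm E_\gamma y-x|^2$.

By (8), the residual in (1) is $\lambda_t(m-x)$, and $\omega_t\lambda_t^2=\dot\gamma/2$. Since $F(0)=0$, the loss of the point $x$ equals $F(\tau^{-2})$. At $\gamma=\tau^{-2}$ the exponent is $|Z|^2/2-|x+\tau Z-y|^2/(2\tau^2)$. Averaging over the $x_i'$ completes the proof. □

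## B. Supplementary Background: Semialgebraic Sets and Networks

A set has *complexity at most $k$* if it is a Boolean combination of sign conditions on at most $k$ real polynomials of degree at most $k$. Such sets form finitely many semialgebraic families, parametrized by the coefficients. We use the following case of the L-regular decomposition with parameters.

**Lemma B.1 (Kurdyka & Parusiński, 2006, Proposition 1.4).** *For all $d\ge2$ and $k$ there is $k'$ with the following property. Up to a null set, every bounded set in $\mathbb R^d$ of complexity at most $k$ is a disjoint union of at most $k'$ bands. In suitable orthonormal coordinates, each band is*
$$\{u'\in A',\ a_-(u')<u_d<a_+(u')\}.$$
*Here $A'$ is open, and $a_-<a_+$ are $C^1$ with gradients bounded by $k'$. The set $A'$ and the graphs of $a_\pm$ have complexity at most $k'$.*

**Lemma B.2 (Poincaré Partition).** *Let $A$ be a subset of the unit ball of $\mathbb R^d$ with complexity at most $k$, and let $m\ge1$ be an integer. There are at most $Cm^d$ disjoint open sets $E\subset A$, of complexity at most $C$, that cover all but volume $Cm^d2^{-m}$ of $A$ and satisfy*
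$$\inf_c\int_E|\varphi-c|^2\le C\int_E|\nabla\varphi|^2$$
*for every bounded $C^1$ function $\varphi$ on $E$. The constant $C$ depends only on $d,k$.*

*Proof.* For $d=1$, the set is a bounded number of intervals and points. For $d\ge2$, it suffices to treat one band from Lemma B.1.

Split its base into $A_i'=\{2^{-i}<a_+-a_-\le2^{1-i}\}$ for $0\le i\le m$. The band over the rest of the base has volume at most $C2^{-m}$. By quantifier elimination, each $A_i'$ has bounded complexity. Apply the induction hypothesis to it, and let $E$ be the band over a resulting piece $E'$. The bounds on number, complexity and uncovered volume follow.

The map $(u',r)\mapsto(u',a_-+r(a_+-a_-))$ is a diffeomorphism from $E'\times(0,1)$ onto $E$. Its derivative is bounded, and its Jacobian lies in $(2^{-i},2^{1-i}]$. The Poincaré inequality holds on $E'\times(0,1)$ by tensorization. Changing variables transfers it to $E$, because the factors $2^{-i}$ on the two sides cancel. □

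By mollification, the inequality also holds for Lipschitz functions on a neighborhood of $\overline E$.

**Lemma B.3 (Network Constructions).**

1. *Sums, products, minima and clipping of features are computed exactly, with size $O(1)$ per operation.*
2. *For $A\subset\mathbb R^d$ of bounded complexity, $\mathbf 1_A(u)$ is computed exactly on $\Gamma^d$ with size $O(\ell^2)$.*
3. *The logarithm of a feature with values in $[1/n,n]$ is computed to negligible error with size $\lesssim1$.*

*Proof.* For part 1, use $a=\operatorname{ReLU}(1)a$, $ab=\operatorname{ReLU}(a)b-\operatorname{ReLU}(-a)b$, and $\min(a,b)=a-\operatorname{ReLU}(a-b)$.

For part 2, write each defining polynomial in the integer variables $u/\eta$. After a positive rescaling, its grid values are $\ge1$, $=0$ or $\le-1$. These conditions form a feasible linear system in its boundedly many coefficients, with integer entries of $O(\ell^2)$ bits. Such a system has a rational solution of $O(\ell^2)$ bits (Schrijver, 1986, Theorem 10.1).

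Clear denominators, and build the integer coefficients by repeated doubling and addition. For an integer $j$, $\mathbf 1\{j\ge1\}=\operatorname{ReLU}(j)-\operatorname{ReLU}(j-1)$. Boolean operations are sums and products.

For part 3, use
$$\log a=-\ell\log2+\sum_{j=-\ell}^{\ell}\log\operatorname{clip}_{[1,2]}(2^{-j}a).$$
Replace each logarithm on $[1,2]$ by its Taylor polynomial of degree $\ell^2$ at $3/2$, with rounded coefficients. □

**Local Polynomials.** For $s\in[1/n,1]$, partition $[-R,R)^d$ into half-open cubes $I$ of side $s$. The Taylor polynomial $f_I$ satisfies $|f-f_I|\le C_0s^\beta$ on $I$, for some constant $C_0\ge1$.

Approximate $G$ in the same way. In the rescaled variable of each cube, the coefficients are $O(R)$, and we round them to multiples of $\eta$. By Lemma B.3, this gives a map $G_s$, computed with size $\lesssim Ds^{-d}$, such that
$$|G_s([u])-G(u)|\le C_0s^\alpha\quad\text{on }[-R,R)^d, \tag{9}$$
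after enlarging $C_0$.

## C. Proof of Theorem 3.2

**Step 1: The Good Event.** For $S\le n^3$, each nonzero weight has at most $n^C$ positions and $3\cdot4^{\ell^2}$ values. Hence there are at most $e^{C\ell^2S}$ networks of size $S$. A union bound with failure probability $2e^{-\ell^3S/2}$ per network therefore has negligible total cost.

Let $\tilde p$ be the density of $\widetilde P$, and put
$$L_*=-\frac1n\sum_i\mathbb E_Z\log\big[(2\pi\tau^2)^{D/2}\tilde p(x_i'+\tau Z)\big].$$
Write $\mathrm{Hel}_\theta=\mathrm{Hel}(\widetilde P,Q_\theta*N_\tau)$. Jensen's inequality in $Z$ gives
$$\mathbb Ee^{-n(L(\theta)-L_*)/2}\le(1-\mathrm{Hel}_\theta^2/2)^n\le e^{-n\mathrm{Hel}_\theta^2/2}.$$

Let $\Omega$ be the event on which the following three statements hold.

- All $x_i'$ lie in $[-R,R)^D$.
- For all $|\theta|\le n^3$,
$$\mathrm{Hel}_\theta^2\le L(\theta)-L_*+\ell^3|\theta|/n. \tag{10}$$
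- Every network of size $S\le n^3$ whose output is a function $\psi(y)\in[-1,1]$ satisfies
$$\Big|\frac1n\sum_i\psi([x_i'])-\mathbb E\psi([x_1'])\Big|\le C\sqrt{\frac{\ell^3S}{n}\,\mathbb E\psi([x_1'])^2}+\frac{C\ell^3S}{n}. \tag{11}$$

Gaussian tails, Markov's inequality and Bernstein's inequality, respectively, show that each fails with negligible probability.

On $\Omega$, compare $\widehat\theta$ with the network that outputs zero. Keeping only the tokens with $y=[x_i']$ shows that this network has $L\le CD\ell^2$. Since $L\ge0$,
$$L(\widehat\theta)\le CD\ell^2,\qquad |\widehat\theta|\le n^3. \tag{12}$$

**Step 2: Perturbing the Logits.** Write $Q=Q_{\widehat\theta}$. Let $\nu_x(dy)\propto e^{-|x-y|^2/(2\tau^2)}Q(dy)$, and let $\nu=\frac1n\sum_i\mathbb E_Z\nu_{x_i'+\tau Z}$.

Take a probe $\psi$ of size $S$ and $\epsilon=\pm2^{-j}$ with $0\le j\le\ell^2$. The logit $g_{\widehat\theta}+\epsilon\psi$ is computed by a network $\theta'$ of size at most $|\widehat\theta|+S+4$. Put $a=\ell^3(S+4)/n$. Optimality and Jensen's inequality give
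$$a\ge L(\widehat\theta)-L(\theta')=\frac1n\sum_i\mathbb E_Z\log\nu_{x_i'+\tau Z}(e^{\epsilon\psi})-\log Q(e^{\epsilon\psi})\ge\epsilon(\nu-Q)\psi-\epsilon^2Q\psi^2.$$
Choose either sign, with $|\epsilon|$ within a factor two below $\min\{1,\sqrt{a/Q\psi^2}\}$. Then
$$|(\nu-Q)\psi|\le3\sqrt{a\,Q\psi^2}+2a. \tag{13}$$

**Step 3: Removing the Noise.** The inequality $\mathrm{KL}(\nu_x\|Q)\ge0$ reads
$$\int|x-y|^2\nu_x(dy)\le-2\tau^2\log\int e^{-|x-y|^2/(2\tau^2)}Q(dy).$$
By (12), $\nu$ is therefore within $W_1$ distance $C\tau\ell\sqrt D$ of the empirical law of the $[x_i']$. The same distance bound holds between $Q$ and $Q^\circ$, and between the law of $[x_1']$ and $P^\circ$.

Both $\psi$ and $\psi^2$ are $2\tau^{-1/2}$-Lipschitz. These three replacements thus change their integrals by negligible amounts. Combining (11) and (13) proves the theorem. □

## D. Proof of Theorem 4.1

**Step 1: A Comparison Network.** Take $s\in[h,2h)$. Adding a multiple of $s^\beta$ to each $f_I$ and rounding gives a piecewise polynomial $\tilde f$ with
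$$f(u)+s^\beta\le\tilde f([u])\le f(u)+Cs^\beta\quad\text{on }[-R,R)^d.$$
By Lemma B.3, a network $\theta^*$ of size $\lesssim Dh^{-d}$ computes
$$\log\tilde f(u)-|y-G_s(u)|^2/(2\rho^2)$$
up to negligible error. Let $w=w_{\theta^*}$, and define the density $\bar w(u,y)=\eta^{-d-D}w([u],[y])$ on $[-R,R)^{d+D}$.

For every real $z$, $\eta\sum_{j\in\mathbb Z}e^{-(j\eta-z)^2/(2\rho^2)}\le\sqrt{2\pi}\rho+\eta$. Also, $\eta^d\sum_u\tilde f(u)\le1+CR^dh^\beta$. Using $N_\rho$ also for its density, we obtain
$$\log\bar w(u,y)\ge\log\big[f(u)N_\rho(y-G_s([u]))\big]-CR^dh^\beta. \tag{14}$$

**Step 2: Its Divergence.** Let $X'=G(H)+\rho Z$ and $\mathcal B=\{(H,X')\in[-R,R)^{d+D}\}$. Then $\mathbb P(\mathcal B^c)\le e^{-c\ell^2}$. By convexity, we may bound $\mathrm{KL}(\widetilde P\|Q_{\theta^*}*N_\tau)$ separately on $\mathcal B$ and $\mathcal B^c$.

Comparison with the single token $b=0$ bounds the contribution of $\mathcal B^c$ by
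$$\mathbb E\big[\mathbf 1_{\mathcal B^c}\big(\log(1/w(0))+|X'|^2/(2\tau^2)\big)\big].$$
This is negligible because $\log(1/w(0))\le n^C$.

On $\mathcal B$, apply the chain rule to the pair consisting of the token $([H],[X'])$ and $X'+\tau Z'$, with $Z'$ an independent Gaussian. The conditional term is at most $D\eta^2/(2\tau^2)$. By data processing, the token term is at most the divergence of the law of $(H,X')$ given $\mathcal B$ from $\bar w$.

Put $e=G(H)-G_s([H])$. By (14), the contribution of $\mathcal B$ is, up to negligible terms, at most
$$CR^dh^\beta+\mathbb E\Big[\mathbf 1_{\mathcal B}\Big(\frac{|e|^2}{2\rho^2}+\frac{\langle Z,e\rangle}{\rho}\Big)\Big].$$
The linear term is negligible, since it has mean zero given $H$ and $\mathcal B^c$ is rare. By (9) and (4),
$$\mathrm{KL}(\widetilde P\|Q_{\theta^*}*N_\tau)\lesssim h^\beta+h^{2\alpha}/\rho^2\lesssim h^\beta.$$

**Step 3: The Oracle Bound.** Let $V=L(\theta^*)-L_*$. Its mean is the divergence just bounded. Jensen's inequality gives $\mathbb Ee^{-nV}\le1$, so $\mathbb EV_-\le1/n$ and $\mathbb EV_+\lesssim h^\beta$.

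On $\Omega$, data processing, (10), (12) and optimality give
$$\mathrm{Hel}^2(P^\circ,Q^\circ)\le V_++\ell^3|\theta^*|/n.$$
Since $h^{-d}/n=h^\beta$, the theorem follows. □

## E. Proof of Theorem 4.2

**Proof of Lemma 4.1.** Let $\Sigma$ be the support of an optimal coupling of $P^\circ$ and $Q^\circ$. Kantorovich duality (Villani, 2009, Theorem 5.10) gives continuous $\varphi_0,\varphi_1$ on $\mathcal K$ with $\varphi_1(y)-\varphi_0(x)\le|x-y|^p$ and equality on $\Sigma$. Define
$$\phi(z)=\min_{x'\in\mathcal K}\{\varphi_0(x')+2|z-x'|^p\},\qquad \delta(z)=\min_{(x,y)\in\Sigma}\{|z-x|+|x-y|\}.$$
On $\mathcal K$ we have $\varphi_1\le\phi\le\varphi_0$, so $(Q^\circ-P^\circ)\phi\ge W^p$. For $(x,y)\in\Sigma$, $\delta(x)\le|x-y|$ and $\delta(y)\le2|x-y|$. This gives the moment bounds.

Fix $z$, and let $x'$ and $(x,y)$ attain the two minima. Then $|z-x|$ and $|z-y|$ are at most $\delta(z)$. Moreover,
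$$\varphi_0(x')\ge\varphi_1(y)-|x'-y|^p\ge\varphi_0(x)-|x'-y|^p.$$
Comparing $x'$ with $x$ in the definition of $\phi(z)$ yields
$$2|z-x'|^p\le2\delta(z)^p+(|z-x'|+\delta(z))^p.$$
Hence $|z-x'|\le C\delta(z)$. For any $z'$,
$$\phi(z')-\phi(z)\le2(|z'-x'|^p-|z-x'|^p)\le C|z-z'|(\delta(z)+|z-z'|)^{p-1}.$$
Exchanging $z,z'$ and using that $\delta$ is 1-Lipschitz proves (5). Finally, subtract $\phi(0)$. □

We now prove the theorem. We will use $W_p(P,P^\circ)\le C\sqrt D\rho$, which follows from the natural coupling and the Gaussian tails. It implies
$$\int f\,(\delta\circ G)^p\le C\,\overline W^p. \tag{15}$$

**Step 1: Partitioning the Latent Space.** Let $k_0$ be the least integer with $e^{k_0}\ge2C_0s^\beta$. In each cube $I$, consider the $O(\ell)$ nonempty sets
$$\{e^k\le f_I<e^{k+1}\},\qquad k\ge k_0.$$
On such a set, $e^k/2\le f\le e^{k+2}$. Apply Lemma B.2 to it with $m=\ell^2$, after rescaling. This gives $\lesssim s^{-d}$ *pieces* in total, each of bounded complexity and with Poincaré constant $Cs^2$.

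Define two step functions $\pi$ and $c$ on $[-R,R)^d$.

- On a piece from level $k$, set $\pi=e^{k+2}$, and let $c$ be the mean of $\phi\circ G$ over the piece.
- On the rest of $I$, set $\pi=e^{k_0+2}$, and let $c$ be the value of $\phi\circ G$ at a corner of $I$.

Then $s^\beta\le\pi\le C$. On the pieces $\pi\le Cf$, and elsewhere $\pi\le Cs^\beta$.

Let $\mathcal N$ contain the points of the level sets left uncovered, together with all $u$ for which $u$ and $[u]$ differ in membership of some piece. Its volume is negligible. For the first part, this is Lemma B.2. For the second, round one coordinate at a time. A piece meets each line in boundedly many intervals, so membership changes only within $\eta$ of an endpoint. Outside $\mathcal N$,
$$f(u)\le\pi(u)=\pi([u]),\qquad c(u)=c([u]).$$

**Step 2: The Attention Approximant.** Let $\varrho$ be the least power of two that is at least $C_0\ell s^\alpha+\tilde\rho$. Then $\rho\le\varrho\lesssim s$. For $u\in\Gamma^d$, define probability weights
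$$A_u(x)\propto\pi(u)\,e^{-|x-G_s(u)|^2/(2\varrho^2)}.$$
For a shift $\zeta$ with $|\zeta|\le\ell\sqrt D\varrho$, to be chosen below, set
$$\phi_s(x)=\sum_uA_u(x+\zeta)\,c(u).$$
By (5), $|c|\lesssim D^{p/2}$. The gradient of $\phi_s$ is $\varrho^{-2}$ times the covariance of $c$ and $G_s$ under these weights, so it is at most $n^C$.

Round $c$ and $\zeta$ to multiples of $\eta$. This changes $\phi_s$ negligibly, so we ignore it in the estimates. By Lemma B.3, the features $c$, $\log\pi$, $G_s$ and $|G_s|^2$ have total size $\lesssim Ds^{-d}$. One attention unit then computes $\phi_s(y)$, using the score
$$\log\pi(u')+\varrho^{-2}\langle y+\zeta,G_s(u')\rangle-\tfrac12\varrho^{-2}|G_s(u')|^2.$$

**Step 3: The Pointwise Bound.** Call $u$ *active* at $x'$ if
$$|x'-G_s(u)|^2\le\min_{u'}|x'-G_s(u')|^2+2\ell^3\varrho^2.$$
Since $\sum_u\pi(u)/\min\pi\le e^{C\ell^2}$, inactive tokens have total weight at most $e^{C\ell^2-\ell^3}$. Their contribution is negligible here and below.

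If $u$ is active at $x+\zeta$, then $|x-G(u)|\lesssim\Delta(x)+\bar s$. The value $c(u)$ is an average of $\phi$ over points within $Cs$ of $G(u)$. Thus (5) gives (6), for every allowed shift.

**Step 4: Choosing the Shift.** Let $X=G(H)+\tilde\rho Z$, and draw $\zeta\sim N(0,(\varrho^2-\tilde\rho^2)I)$ independently. Then $X+\zeta=G(H)+\varrho\xi$, where $\xi$ is standard Gaussian and independent of $H$.

Let $\mathcal G$ be the event that $H\in[-R,R)^d\setminus\mathcal N$, $X\in\mathcal K$, and
$$|\xi|\le\ell\sqrt D,\qquad |\zeta|\le\ell\sqrt D\varrho,\qquad \langle\xi,G(H)-G_s([H])\rangle\le\varrho.$$
By (9), $|G(H)-G_s([H])|\le\varrho/\ell$ when $H$ is in the box. Hence $\mathcal G^c$ has negligible probability.

On $\mathcal G$, the density ratio of $N(G(H),\varrho^2I)$ to $N(G_s([H]),\varrho^2I)$ at $X+\zeta$ is at most $e^2$. The law of $X+\zeta$ restricted to $\mathcal G$ is therefore dominated by
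$$e^2\sum_u\eta^d\pi(u)\,N(G_s(u),\varrho^2I).$$
The $A_u$ are the posterior weights of this mixture. So for every $\Psi\ge0$,
$$\mathbb E\Big[\mathbf 1_{\mathcal G}\sum_uA_u(X+\zeta)\Psi(u)\Big]\le e^2\sum_u\eta^d\pi(u)\Psi(u). \tag{16}$$

We bound the square of the left side of (7), averaged over $\zeta$. The region $\delta>\bar s$ contributes at most $\bar s^{2p}P^\circ(\delta>\bar s)\le\bar s^pW^p$.

Now suppose that $\mathcal G$ holds and $\delta(X)\le\bar s$. Every active $u$ satisfies $|X-G(u)|\lesssim\sqrt D\varrho$. It therefore lies in the union $\mathcal I$ of cubes on which $\delta\circ G\le\Lambda_1\bar s$, for a fixed $\Lambda_1\lesssim1$. Put $\Psi=|c-\phi\circ G|^2\mathbf 1_{\mathcal I}$. Jensen's inequality and (5) give, up to a negligible term,
$$|\phi_s(X)-\phi(X)|^2\lesssim\sum_uA_u(X+\zeta)\Psi(u)+D\varrho^2\big(\delta(X)+\sqrt D\varrho\big)^{2p-2}.$$
Since $p\ge2$ and $\delta(X)\le\bar s$, the last term is
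$$\lesssim\bar s^p\delta(X)^p+D^p(s^{2p\alpha}+\rho^{2p}).$$
Its expectation on $\mathcal G$ is $\lesssim\mathcal E_s^2$, because $2p(\alpha-1)\ge\beta$ and $\rho\le s$.

For the first term use (16). By Step 1 and the Lipschitz bound (5), its right side equals $e^2\int\pi\Psi$ up to a negligible term. Also by (5), $|\nabla(\phi\circ G)|\le C(\delta\circ G)^{p-1}$ almost everywhere. On a piece $E\subset\mathcal I$, the Poincaré inequality gives
$$\int_E\pi\Psi\le Cs^2\int_Ef\,(\delta\circ G)^{2p-2}\lesssim\bar s^p\int_Ef\,(\delta\circ G)^p.$$
Outside the pieces, $\pi\Psi\lesssim s^\beta\bar s^{2p}$. Summing and using (15) gives $\int\pi\Psi\lesssim\mathcal E_s^2$.

The allowed shifts have probability at least $1/2$, so one of them satisfies (7). □

## F. Proof of Theorem 4.3

We always have $W_p(\widehat P,P)\lesssim\sqrt D$. This proves the claim if $n$ is bounded or $D>n$, so we exclude these cases and work on $\Omega$.

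Let $s_j=2^{-j}$ for $0\le j\le J$, where $s_J$ is the least power of two that is at least $h\vee\rho$. Put
$$a_j=Ds_j^{-d}/n,\qquad \mathsf H=\mathrm{Hel}(P^\circ,Q^\circ).$$
Write $\phi_j$ and $\mathcal E_j$ for $\phi_{s_j}$ and $\mathcal E_{s_j}$. On $\mathcal K$ we have $\Delta\le\bar s_0/2$ and $\delta\le\bar s_0$. Theorem 3.2 is uniform over probes, so it applies to probes that depend on the data.

**Step 1: Mass Far from the Manifold.** Let $\mathcal Z_j$ be the rounded images under $G$ of the corners of the cubes of side $s_j$. This set is within Hausdorff distance $\bar s_j/200$ of $G([-R,R]^d)$. The function
$$\chi_j(x)=\operatorname{clip}_{[0,1]}\Big(8\bar s_j^{-2}\min_{z\in\mathcal Z_j}|x-z|^2-\tfrac34\Big)$$
is a probe of size $\lesssim Ds_j^{-d}$. It equals one when $\Delta>\bar s_j/2$ and vanishes when $\Delta\le\bar s_j/4$.

Since $\bar s_j/4\ge\ell\sqrt D\tilde\rho$, the integral $P^\circ\chi_j$ is negligible. Theorem 3.2 and $\chi_j^2\le\chi_j$ give $Q^\circ\chi_j\lesssim\sqrt{a_jQ^\circ\chi_j}+a_j$. Hence $Q^\circ\chi_j\lesssim a_j$, and
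$$(P^\circ+Q^\circ)\big[\Delta^p\mathbf 1\{\Delta>\bar s_J/2\}\big]\lesssim\sum_ja_j\bar s_j^p. \tag{17}$$

**Step 2: Clipped Telescoping.** Let $\Lambda\lesssim1$ be the factor in (6). For $K\ge2$ to be chosen, put $q=\Delta+\delta/K$. Then $q\le\bar s_0$ on $\mathcal K$, and
$$|\phi_j-\phi|\le2^p\Lambda K^{p-1}\bar s_j^p\quad\text{where }q\le\bar s_j. \tag{18}$$
Let $b_j$ be the least power of two that is at least $(1+2^p)2^p\Lambda K^{p-1}\bar s_j^p$. Define
$$\psi_0=\phi_0,\qquad \psi_j=\operatorname{clip}_{[-b_j,b_j]}(\phi_j-\phi_{j-1})\ \ (j\ge1),\qquad \mathcal R=\phi-\sum_{j=0}^J\psi_j.$$
By (18), the $j$th clip is inactive where $q\le\bar s_j$. On $\mathcal A=\{q\le\bar s_J\}$, we thus have $\mathcal R=\phi-\phi_J$ and $|\mathcal R|\le b_J$.

Outside $\mathcal A$, choose $k$ with $\bar s_{k+1}<q\le\bar s_k$. The first $k$ clips are inactive, so
$$|\mathcal R|\le\sum_{j\ge k}b_j\le C\Lambda K^{p-1}q^p\le C\Lambda\big(\delta^p/K+K^{p-1}\Delta^p\mathbf 1\{\Delta>\bar s_J/2\}\big).$$
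The last inequality follows by considering which term of $q$ is larger.

Choose $K$ to be a large constant multiple of $\Lambda$. By Lemma 4.1, the $\delta^p$ term then integrates to at most $W^p/2$ under $P^\circ+Q^\circ$. The other term is bounded by (17). With this choice, $b_j\lesssim\bar s_j^p$.

**Step 3: Bounding Each Scale.** For every bounded $\psi$,
$$\|\psi\|_{L^2(Q^\circ)}\le\|\psi\|_{L^2(P^\circ)}+\mathsf H\|\psi\|_\infty,\qquad |(Q^\circ-P^\circ)\psi|\le\mathsf H\big(\|\psi\|_{L^2(P^\circ)}+\|\psi\|_{L^2(Q^\circ)}\big).$$
For $j\ge1$, $\psi_j/b_j$ is a probe of size $\lesssim Ds_j^{-d}$, and (7) gives $\|\psi_j\|_{L^2(P^\circ)}\lesssim\mathcal E_j$. The same holds for $j=0$ after rescaling by a power of two, since $|\phi_0|\lesssim\bar s_0^p\le\mathcal E_0$.

Theorem 3.2 therefore yields
$$|(Q^\circ-P^\circ)\psi_j|\lesssim\sqrt{a_j}\,(\mathcal E_j+\bar s_j^p\mathsf H)+a_j\bar s_j^p.$$
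The two Hellinger inequalities and (7) give
$$|(Q^\circ-P^\circ)(\mathcal R\mathbf 1_{\mathcal A})|\lesssim\mathsf H(\mathcal E_J+\bar s_J^p\mathsf H).$$
Combine these bounds with Step 2 and $W^p\le(Q^\circ-P^\circ)\phi$. After absorbing $W^p/2$,
$$W^p\lesssim\sum_{j=0}^J\Big[\sqrt{a_j}\,(\mathcal E_j+\bar s_j^p\mathsf H)+a_j\bar s_j^p\Big]+\mathsf H(\mathcal E_J+\bar s_J^p\mathsf H). \tag{19}$$

**Step 4: Balancing the Terms.** Put $r=r_{n,p}+\rho$. A power of $s$ on $[h,1]$ is largest at an endpoint, and $h^{-d}/n=h^\beta$. Hence, for $s\in[h,1]$,
$$s^{p-d}/n\le r^p,\qquad s^{p+\beta/2}\sqrt{s^{-d}/n}\le\max\{h^{p+\beta},n^{-1/2}\}\le r^p.$$
Also $s_J^{p+\beta}\le Cr^p$.

Write $\mathsf H^2=\Xi h^\beta$, so that $\mathsf H\le\sqrt\Xi\,s_j^{\beta/2}$ for every $j$. Let $\mathcal V=(D+\Xi)D^{p/2}r^p$. Since $J\le\ell$, (19) becomes
$$W^p\lesssim\sqrt{\mathcal V}\;\overline W^{p/2}+\mathcal V.$$
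As $\overline W^p\le C(W^p+\mathcal V)$, this implies $W^p\lesssim\mathcal V$.

Theorem 4.1 gives $\mathbb E[\Xi\mathbf 1_\Omega]\lesssim D$. The event $\Omega^c$ contributes a negligible amount, since $W\le2R\sqrt D$. Thus
$$\mathbb EW^p\lesssim D^{1+p/2}r^p.$$
Finally, $W_p(\widehat P,Q^\circ)\le C\tau\sqrt D$ and $W_p(P^\circ,P)\le C\sqrt D\rho$. The triangle inequality completes the proof. □

**Proof of Corollary 4.1.** Almost surely the data span the range of $U$ (Pi et al., 2026, Lemma F.1). Hence $\widehat U^\top U$ is almost surely a fixed orthogonal matrix. The projected samples satisfy our assumptions with $D=d$ and $\alpha=\beta+d$. Condition (4) holds for $\rho=n^{-1/4}$, so Theorem 4.3 gives part 1.

For part 2, the component orthogonal to the span is the same independent Gaussian under $\widehat P_t$ and $P_t$. We may therefore work in $\mathbb R^d$. Put $\varsigma=\sigma_t/\mu_t$. Theorem 3.1 and the triangle inequality give
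$$W_2(\widehat P_t,P_t)\le W_2(Q^\circ*N_\varsigma,P^\circ*N_\varsigma)+C\rho.$$

Fix $x\in[-2R,2R]^d$, and let $N=2^\ell$. The function $y\mapsto e^{-|x-y|^2/(2\varsigma^2)}$ is uniformly within $1/N$ of
$$\big(1-|x-y|^2/(2\varsigma^2N)\big)_+^N.$$
After rounding its constants, this is a probe of size $O(\ell)$, by repeated squaring. On $\Omega$, Theorem 3.2 shows that the two convolved densities differ by $\lesssim n^{-1/2}$ throughout $[-2R,2R]^d$. Their second moments outside this box are negligible.

The inequality $W_2^2(\nu,\nu')\le2\int|x|^2\,d|\nu-\nu'|$ (Villani, 2009, Theorem 6.15) now gives a squared distance $\lesssim n^{-1/2}$. The contribution of $\Omega^c$ is negligible. □

## G. Proof of Theorem 4.4

Identify $\mathbb R^d$ with the range of $U$. Let $\varphi$ be a smooth probability density supported in the ball of radius $1/4$. All densities below satisfy Assumption 2.1 when $B,C_1$ are large.

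**The Term $n^{-1/(2p)}$.** With $\epsilon=1/(10\sqrt n)$, take
$$f_\pm=(\tfrac12\pm\epsilon)\varphi+(\tfrac12\mp\epsilon)\varphi(\cdot-2e_1).$$
The $n$-sample divergence is at most $17n\epsilon^2<1/2$. Any coupling moves mass $2\epsilon$ a distance at least one, so $W_p^p\ge2\epsilon$. Le Cam's two-point bound gives risk at least $cn^{-1/(2p)}$.

**The Term $h^{1+\beta/p}$.** Choose $h$-separated points $z_1,\dots,z_{2M}\in[0,1]^d$ with $M\asymp h^{-d}$. For $\iota\in\{0,1\}^M$, let $P_\iota$ have density
$$\frac{h^\beta}{2}\sum_{k=1}^M\varphi\Big(\frac{\cdot-z_{2k-\iota_k}}{h}\Big)+\Big(1-\frac M{2n}\Big)\varphi(\cdot+2e_1).$$
Each small bump has mass $1/(2n)$, and distinct sites have supports at least $h/2$ apart. With $\mathrm{Ham}$ denoting Hamming distance,
$$W_p(P_\iota,P_{\iota'})\ge\frac h2\Big(\frac{\mathrm{Ham}(\iota,\iota')}{2n}\Big)^{1/p}\ge\frac h2\Big(\frac M{2n}\Big)^{1/p}\frac{\mathrm{Ham}(\iota,\iota')}{M}.$$

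Draw $\iota$ uniformly, and let $P_{\hat\iota}$ be a member of the family nearest to $\check P$. Then $W_p(\check P,P_\iota)\ge\frac12W_p(P_{\hat\iota},P_\iota)$.

The $k$th pair of sites receives no sample with probability $(1-\frac1{2n})^n\ge\frac12$. On that event, $\iota_k$ is uniform given the data. Hence $\mathbb E\,\mathrm{Ham}(\hat\iota,\iota)\ge M/4$. Since $M/n\asymp h^\beta$, the risk is at least $ch^{1+\beta/p}$. □
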